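\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\LL}{\mathrm{L}^2}
\newcommand{\Id}{\mathrm{I}_d}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Zb}{\overline{Z}_n}
\newcommand{\vertk}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\bewend}{\hspace*{2mm}\rule{2.5mm}{2.5mm}}

\begin{document}

\begin{center}
{\Large\sc A short proof of the limit theorem for the\\[2pt]
moment generating function test of multinormality}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip

{\small
\noindent {\bf Abstract.} Henze and Jim\'enez-Gamero showed that, for normal data, the empirical moment generating
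function process of the scaled residuals has a Gaussian limit in the $L^2$-space with weight
$\exp(-\beta\|t\|^2)$, $\beta>2$. We give a short proof for every dimension and every $\beta>2$.
An exact change of variables removes the residuals from the problem. What remains is a sum of i.i.d.\ terms and an
explicit function of the sample mean and the sample covariance matrix. We also give a brief self-contained
proof of the companion theorem for GARCH residuals.

\medskip
\noindent AMS classification numbers: 62H15, 62G20.}

\section{Introduction}\label{sec_intro}

Tests for normality that use the empirical moment generating function have been studied by Zghoul (2010),
Henze and Koch (2020), Henze and Jim\'enez-Gamero (2019), Henze et al.\ (2019) and Henze and Visagie (2020);
see Ebner and Henze (2020) for a survey. Their asymptotic theory is harder than that of tests based on the
characteristic function, because the exponential function is unbounded. The first aim of this paper is a
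simple proof of the main limit theorem of Henze and Jim\'enez-Gamero (2019), which concerns independent and
identically distributed (i.i.d.) observations. The second is to shorten the proof of its counterpart for GARCH
models. These results are Theorems 3.1 and 5.1 of that paper. Numbered items in cited papers refer to the
arXiv versions, where these are listed.

To fix notation, let $X_1,X_2,\ldots$ be i.i.d.\ random column vectors with the normal law
$\mathrm{N}_d(\mu,\Sigma)$, where $\Sigma$ is positive definite. For $n\ge d+1$, put
\[
\overline{X}_n=\frac1n\sum_{j=1}^nX_j,\qquad
S_n=\frac1n\sum_{j=1}^n(X_j-\overline{X}_n)(X_j-\overline{X}_n)^\top,\qquad
Y_{n,j}=S_n^{-1/2}(X_j-\overline{X}_n).
\]
The matrix $S_n$ is almost surely invertible. Square roots of matrices are always symmetric and positive
definite, and $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix.
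With $m(t)=\exp(\|t\|^2/2)$, the process of interest is
\begin{equation}\label{defW}
W_n(t)=\sqrt n\Big(\frac1n\sum_{j=1}^n\e^{t^\top Y_{n,j}}-m(t)\Big),\qquad t\in\RR^d.
\end{equation}
Let $w_\beta(t)=\exp(-\beta\|t\|^2)$, and write $\langle\cdot,\cdot\rangle_\beta$ and $\|\cdot\|_\beta$ for the
inner product and the norm of $\LL_\beta=\LL(\RR^d,w_\beta(t)\dd t)$. The test statistic is
$T_{n,\beta}=\|W_n\|_\beta^2$.

The established way to find the limit of $W_n$ is to take $\mu=0$, $\Sigma=\Id$, and to expand each term
$\exp(t^\top Y_{n,j})$ in powers of $Y_{n,j}-X_j$; see Section 2 of Ebner and Henze (2020). The linear part then
requires an expansion of $S_n^{-1/2}$ and laws of large numbers for random functions. The main work lies in the
remainder, which must be integrated over all of $\RR^d$. For $d=1$, Henze and Koch (2020, Section 5) do this
by evaluating a Gaussian integral for each pair of observations, bounding $\max_j|X_j|$ by extreme value
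theory, and checking moment conditions for the resulting $V$-statistics. For general $d$, Henze and
Jim\'enez-Gamero (2019) import the expansion from display (10.5) and Propositions 10.3 and 10.4 of Henze et
al.\ (2019). Henze and Visagie (2020) follow the same plan for a related process. The theory of $V$-statistics
with estimated parameters (de Wet and Randles, 1987) is another route to the limit law of $T_{n,\beta}$, but it
needs stronger conditions on $\beta$; see Remark 6.1 of Henze and Koch (2020).

The proof below does not expand the residuals. We write $W_n$ exactly as the image, under a random change of
variables, of the difference between the ordinary empirical moment generating function and that of the fitted
normal law. Only the latter, explicit function has to be linearized. The underlying devices are classical.
Epps et al.\ (1982) and Epps and Pulley (1983) compare an empirical transform with a fitted one. Murota and
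Takeuchi (1981) and Cs\"org\H{o} (1986) study the empirical characteristic function at a randomly rescaled
argument, and Betsch and Ebner (2020) substitute in the integral defining a univariate weighted
$L^2$-statistic. Our last step is modelled on the random change of time in Billingsley (1968, Section 17).
What we add is the observation that the change of variables is jointly continuous as a map from $\LL_\gamma$
to $\LL_\beta$ if $\gamma<\beta$. Since $\beta>2$ leaves room for some $\gamma\in(2,\beta)$, nothing is lost.
We are not aware of an earlier proof of the theorem along these lines.

Apart from Slutsky's lemma and the Continuous Mapping Theorem, the proof uses one tool, the central limit theorem
(CLT) in a separable Hilbert space (Bosq, 2000, Theorem 2.7): if $\zeta_1,\zeta_2,\ldots$ are i.i.d.\ centred
random elements whose norm is square integrable, then $n^{-1/2}\sum_{j=1}^n\zeta_j$ converges in distribution to
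a centred Gaussian element with the covariance operator of $\zeta_1$.

Section \ref{sec_iid} contains the complete proof of the main theorem. Section \ref{sec_garch}, which can be
read independently, treats GARCH residuals, and Section \ref{sec_concl} sums up.

\section{The limit null distribution for i.i.d.\ data}\label{sec_iid}

We write $\vertk$ for convergence in distribution as $n\to\infty$.

\begin{thm}[Henze and Jim\'enez-Gamero, 2019]\label{mainthm}
Let $X_1,X_2,\ldots$ be i.i.d.\ with a non-degenerate $d$-variate normal law, and let $\beta>2$. Then
$W_n\vertk W$ in $\LL_\beta$, where $W$ is a centred Gaussian element with covariance kernel
\[
C(s,t)=m(s)m(t)\Big(\e^{s^\top t}-1-s^\top t-\frac{(s^\top t)^2}{2}\Big),\qquad s,t\in\RR^d.
\]
\end{thm}

Since the norm is continuous, the limit law of the test statistic follows at once.

\begin{cor}
In the setting of Theorem \ref{mainthm}, $T_{n,\beta}\vertk\|W\|_\beta^2$.
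\end{cor}

\noindent{\sc Proof} of Theorem \ref{mainthm}.
The vectors $Z_j=\Sigma^{-1/2}(X_j-\mu)$ are i.i.d.\ $\mathrm{N}_d(0,\Id)$. Let $\Zb$ be their sample mean and
$Q_n=\Sigma^{-1/2}S_n\Sigma^{-1/2}$ their sample covariance matrix, and put
\[
V_n(u)=\sqrt n\Big(\frac1n\sum_{j=1}^n\e^{u^\top Z_j}-\exp\big(u^\top\Zb+\tfrac12u^\top Q_nu\big)\Big),
\qquad B_n=\Sigma^{1/2}S_n^{-1/2}.
\]
For $u=B_nt$ we have $t^\top Y_{n,j}=u^\top(Z_j-\Zb)$ and $\|t\|^2=u^\top Q_nu$. Inserting these relations into
\eqref{defW} gives the identity
\begin{equation}\label{key}
W_n=\Phi(B_n,\Zb,V_n),\qquad\text{where}\quad \Phi(B,b,f)(t)=\e^{-b^\top Bt}f(Bt).
\end{equation}
Fix $\gamma\in(2,\beta)$. We will show:
\begin{itemize}\itemsep=0pt
\item[(a)] $V_n\vertk W$ in $\LL_\gamma$, where $W$ is centred Gaussian with covariance kernel $C$;
\item[(b)] $\Phi:N\times\LL_\gamma\to\LL_\beta$ is continuous for some neighbourhood $N$ of $(\Id,0)$.
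\end{itemize}
The events $\{V_n\notin\LL_\gamma\}$ and $\{(B_n,\Zb)\notin N\}$ will be seen to have probability tending to zero,
so they may be ignored. By the law of large numbers, $(B_n,\Zb)\to(\Id,0)$ almost surely. Hence \eqref{key}, (a),
(b), Slutsky's lemma and the Continuous Mapping Theorem give
\[
W_n\vertk\Phi(\Id,0,W)=W\qquad\text{in }\LL_\beta.
\]
Since $\langle W,f\rangle_\beta=\langle W,fw_{\beta-\gamma}\rangle_\gamma$, the limit is centred Gaussian with
kernel $C$ in $\LL_\beta$ as well, and this is the assertion.

\medskip
\noindent\underline{Proof of (a)}: Put
\[
P_u(z)=1+u^\top z+\tfrac12\big((u^\top z)^2-\|u\|^2\big),\qquad
\zeta_j(u)=\e^{u^\top Z_j}-m(u)P_u(Z_j).
\]
The $\zeta_j$ are i.i.d.\ and centred. For $Z\sim\mathrm{N}_d(0,\Id)$ we have
$\BE\,\e^{(s+t)^\top Z}=m(s)m(t)\e^{s^\top t}$ and
\[
\frac{\BE[\e^{s^\top Z}P_t(Z)]}{m(s)}=\BE P_t(Z+s)=1+s^\top t+\frac{(s^\top t)^2}{2}=\BE[P_s(Z)P_t(Z)],
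\]
where the last step uses $\mathrm{Cov}((s^\top Z)^2,(t^\top Z)^2)=2(s^\top t)^2$. Thus
$\BE[\zeta_1(s)\zeta_1(t)]=C(s,t)$. As $C(u,u)\le\e^{2\|u\|^2}$ and $\gamma>2$, we have
$\BE\|\zeta_1\|_\gamma^2<\infty$, and the CLT yields $n^{-1/2}\sum_{j=1}^n\zeta_j\vertk W$ in $\LL_\gamma$.

Let $\ell_n(u)=u^\top\Zb+\frac12u^\top(Q_n-\Id)u$. The term subtracted in $V_n(u)$ is $m(u)\e^{\ell_n(u)}$,
and $n^{-1}\sum_{j=1}^nP_u(Z_j)=1+\ell_n(u)+\frac12(u^\top\Zb)^2$. Therefore
\begin{equation}\label{diff}
\frac1{\sqrt n}\sum_{j=1}^n\zeta_j(u)-V_n(u)
=\sqrt n\,m(u)\Big(\e^{\ell_n(u)}-1-\ell_n(u)-\tfrac12(u^\top\Zb)^2\Big).
\end{equation}
By Chebyshev's inequality, $\delta_n:=\|\Zb\|+\|Q_n-\Id\|=O_\PP(n^{-1/2})$. Both $|\ell_n(u)|$ and
$|u^\top\Zb|$ are at most $y:=\delta_n(1+\|u\|^2)$. In view of
\begin{equation}\label{exp}
|\e^x-1-x|\le\tfrac12x^2\e^{|x|},\qquad x\in\RR,
\end{equation}
the absolute value of \eqref{diff} is, on the event $\{\delta_n\le1/2\}$, at most
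\[
\sqrt n\,m(u)\,y^2\e^y\ \le\ 2\sqrt n\,\delta_n^2\cdot(1+\|u\|^2)^2\e^{\|u\|^2}.
\]
This is a fixed element of $\LL_\gamma$, multiplied by $O_\PP(n^{-1/2})$. Since $\PP(\delta_n\le1/2)\to1$,
we obtain $\PP(V_n\in\LL_\gamma)\to1$ and (a).

\medskip
\noindent\underline{Proof of (b)}: Choose $\eta\in(0,1)$ with $\kappa:=\beta(1+\eta)^{-2}-\gamma>0$, and let
$N=\{(B,b):\|B-\Id\|\le\eta,\ \|b\|\le1\}$. For $(B,b)\in N$ we have $|\det B|\ge(1-\eta)^d$ and
$\|B^{-1}u\|\ge\|u\|/(1+\eta)$, whence
\[
-2b^\top u-\beta\|B^{-1}u\|^2\le2\|u\|-(\kappa+\gamma)\|u\|^2\le\kappa^{-1}-\gamma\|u\|^2.
\]
With $c^2=(1-\eta)^{-d}\e^{1/\kappa}$, the substitution $u=Bt$ gives
\[
\|\Phi(B,b,f)\|_\beta^2=\frac1{|\det B|}\int_{\RR^d} f(u)^2\,\e^{-2b^\top u-\beta\|B^{-1}u\|^2}\dd u
\le c^2\|f\|_\gamma^2.
\]
Now let $(B_k,b_k,f_k)\to(B,b,f)$ be any convergent sequence in $N\times\LL_\gamma$, and let $g$ be bounded and
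continuous. Then $\Phi(B_k,b_k,g)\to\Phi(B,b,g)$ in $\LL_\beta$ by dominated convergence, with majorant
$\e^{2\|t\|}\sup|g|$. Since $\Phi$ is linear in its last argument,
\[
\limsup_{k\to\infty}\|\Phi(B_k,b_k,f_k)-\Phi(B,b,f)\|_\beta\le2c\,\|f-g\|_\gamma.
\]
Such functions $g$ are dense in $\LL_\gamma$, and (b) follows. \bewend

\begin{rem}
The proof does not appeal to affine invariance. This is convenient, because $T_{n,\beta}$ is invariant, whereas
$W_n$ is invariant only up to a data-dependent orthogonal transformation of its argument. Nor does the choice of
the square root matter. One may replace $S_n^{-1/2}$ by any $G_n$ that satisfies $G_nS_nG_n^\top=\Id$ and
converges in probability to a constant matrix $G$, such as the inverse Cholesky factor of $S_n$. The same proof
applies with $Z_j=G(X_j-\mu)$ and $B_n=(G_nG^{-1})^\top$.
\end{rem}

\section{The limit null distribution in GARCH models}\label{sec_garch}

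We now turn to observations $X_1,\ldots,X_n$ from the model
\begin{equation}\label{garch}
X_j=\Sigma_j^{1/2}(\theta_0)\varepsilon_j,\qquad
\Sigma_j(\theta)=\Sigma(\theta;X_{j-1},X_{j-2},\ldots),\qquad j\in\mathbb{Z}.
\end{equation}
Here $\Sigma_j(\theta)$ is positive definite for $\theta\in\Theta\subseteq\RR^v$, and, under the null
hypothesis, the $\varepsilon_j$ are i.i.d.\ $\mathrm{N}_d(0,\Id)$. Replacing $X_0,X_{-1},\ldots$ by initial values
turns $\Sigma_j(\theta)$ into $\widetilde\Sigma_j(\theta)$. Given an estimator $\widehat\theta_n$, define $W_n^G$
by \eqref{defW} with the residuals
$\widetilde\varepsilon_{n,j}=\widetilde\Sigma_j^{-1/2}(\widehat\theta_n)X_j$ in place of $Y_{n,j}$.
Writing $\partial_k=\partial/\partial\theta_k$, put
\[
A_{jk}(\theta)=\Sigma_j^{-1/2}(\theta)\,\partial_k\Sigma_j^{1/2}(\theta),\qquad
A_{jkl}(\theta)=\Sigma_j^{-1/2}(\theta)\,\partial_k\partial_l\Sigma_j^{1/2}(\theta).
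\]
The assumptions are those of Henze and Jim\'enez-Gamero (2019), with constants $c>0$ and $\varrho\in(0,1)$.
\begin{enumerate}\itemsep=2pt
\item[(A.1)] $\sqrt n(\widehat\theta_n-\theta_0)=n^{-1/2}\sum_{j=1}^nL_j+o_\PP(1)$ with $L_j=h_jg_j$. The vector
$g_j=g(\theta_0;\varepsilon_j)$ is centred and square integrable, and the matrix
$h_j=h(\theta_0;\varepsilon_{j-1},\varepsilon_{j-2},\ldots)$ satisfies $\BE\|h_jh_j^\top\|^2<\infty$.
\item[(A.2)] Almost surely, $\|\Sigma_j^{-1/2}(\theta)\|\le c$ and $\|\widetilde\Sigma_j^{-1/2}(\theta)\|\le c$
for all $\theta\in\Theta$.
\item[(A.3)] $\|\Sigma_j^{1/2}(\theta)-\widetilde\Sigma_j^{1/2}(\theta)\|\le c\varrho^j$ for all
$\theta\in\Theta$.
\item[(A.4)] $\|X_j\|$ and $\|\Sigma_j^{1/2}(\theta_0)\|$ have a finite moment of some order $\varsigma>0$.
\item[(A.5)] Each map $\theta\mapsto\Sigma^{1/2}(\theta;x_1,x_2,\ldots)$ is twice continuously differentiable.
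\item[(A.6)] There are $p>1$, $q>2$, $r>1$ with $1/p+1/r=2/q+1/r=1/2$ and a ball $\Theta_0\subseteq\Theta$ centred
at $\theta_0$ such that, for all $k,l$, the suprema over $\theta\in\Theta_0$ of
\[
\|A_{jkl}(\theta)\|^p,\qquad\|A_{jk}(\theta)\|^q,\qquad
\|\Sigma_j^{1/2}(\theta_0)\Sigma_j^{-1/2}(\theta)\|^r
\]
have finite expectation.
\end{enumerate}
In that paper, (A.6) is printed with sums over $k$ and $l$ inside the norms. We read it term by term, which is
how it is used there; already the definition of $\mu_k$ below requires each $A_{1k}(\theta_0)$ to be integrable.
Let $\mu_k=\BE A_{1k}(\theta_0)$, $a(t)=(t^\top\mu_1t,\ldots,t^\top\mu_vt)^\top$ and
\[
U_j(t)=\e^{t^\top\varepsilon_j}-m(t)-m(t)a(t)^\top L_j.
\]

\begin{thm}[Henze and Jim\'enez-Gamero, 2019]\label{thmG}
Let $\{X_j\}$ be a strictly stationary solution of \eqref{garch} with i.i.d.\ $\mathrm{N}_d(0,\Id)$ innovations,
such that $X_j$ is $\sigma(\varepsilon_i:i\le j)$-measurable. If {\rm(A.1)--(A.6)} hold and $\beta>2$, then
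$W_n^G\vertk W_G$ in $\LL_\beta$, where $W_G$ is a centred Gaussian element with covariance kernel
$\BE[U_1(s)U_1(t)]$.
\end{thm}

\begin{cor}
In the setting of Theorem \ref{thmG}, $\|W_n^G\|_\beta^2\vertk\|W_G\|_\beta^2$.
\end{cor}

The standardizing matrix now depends on $j$, so there is no analogue of \eqref{key}. We keep the original plan
of a Taylor expansion followed by the martingale CLT. The savings are that one inequality, \eqref{onebound}
below, handles all remainders including the effect of the initial values, and that tightness is obtained directly
in $\LL_\beta$. Step (a) is a GARCH version of a bound for scaled residuals due to D\"orr et al.\ (2021); see
Proposition 1 of Ebner and Henze (2020).

\medskip
\noindent{\sc Proof} of Theorem \ref{thmG}.
By \eqref{garch}, the sequence $(X_j,\varepsilon_j)$ is stationary. Hence $X_j$ is almost surely a function of
$\varepsilon_j,\varepsilon_{j-1},\ldots$ that does not depend on $j$, and the sequence is ergodic. Moreover,
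$\varepsilon_j$ is independent of $h_j$ and $\Sigma_j(\cdot)$. Put
\[
\Delta_{n,j}=\widetilde\varepsilon_{n,j}-\varepsilon_j,\qquad
D_{n,j}=-\sum_{k=1}^v(\widehat\theta_{nk}-\theta_{0k})A_{jk}(\theta_0)\varepsilon_j,\qquad
R_{n,j}=\Delta_{n,j}-D_{n,j}.
\]
The theorem follows from three facts:
\begin{itemize}\itemsep=0pt
\item[(a)] $\Lambda_n:=\sum_{j=1}^n(\|\Delta_{n,j}\|^2+\|R_{n,j}\|)=O_\PP(1)$;
\item[(b)] $\|W_n^G-n^{-1/2}\sum_{j=1}^nU_j\|_\beta=o_\PP(1)$;
\item[(c)] $n^{-1/2}\sum_{j=1}^nU_j\vertk W_G$ in $\LL_\beta$.
\end{itemize}

\noindent\underline{Proof of (a)}: The $L_j$ are stationary square integrable martingale differences, so
$n^{-1/2}\sum_{j=1}^nL_j$ and $\sqrt n(\widehat\theta_n-\theta_0)$ are $O_\PP(1)$. The function
$\varepsilon_j(\theta)=\Sigma_j^{-1/2}(\theta)\Sigma_j^{1/2}(\theta_0)\varepsilon_j$ has the derivatives
\[
\partial_k\varepsilon_j(\theta)=-A_{jk}(\theta)\varepsilon_j(\theta),\qquad
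\partial_k\partial_l\varepsilon_j(\theta)=(A_{jk}A_{jl}+A_{jl}A_{jk}-A_{jkl})(\theta)\,\varepsilon_j(\theta).
\]
The matrix in the definition of $\varepsilon_j(\theta)$ is the transpose of the last one in (A.6). Thus H\"older's
inequality, with exponents $(q,q,r,2)$ and $(p,r,2)$, shows that
$H_j=\sum_{k,l}\sup_{\theta\in\Theta_0}\|\partial_k\partial_l\varepsilon_j(\theta)\|$ is integrable.
By (A.2), (A.3) and the identity $\widetilde B^{-1}-B^{-1}=\widetilde B^{-1}(B-\widetilde B)B^{-1}$, we have
$\|\widetilde\varepsilon_{n,j}-\varepsilon_j(\widehat\theta_n)\|\le c^3\varrho^j\|X_j\|$.
If $\widehat\theta_n\in\Theta_0$, Taylor's theorem therefore gives
\[
\sum_{j=1}^n\|R_{n,j}\|\le c^3\sum_{j=1}^\infty\varrho^j\|X_j\|
+\|\widehat\theta_n-\theta_0\|^2\sum_{j=1}^nH_j.
\]
The right-hand side is $O_\PP(1)$, since by (A.4) the series has a finite moment of order $\min(\varsigma,1)$.
By independence, $\BE\|A_{jk}(\theta_0)\varepsilon_j\|^2<\infty$, so that also
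$\sum_j\|D_{n,j}\|^2=O_\PP(1)$. Now use
$\sum_j\|\Delta_{n,j}\|^2\le2\sum_j\|D_{n,j}\|^2+2(\sum_j\|R_{n,j}\|)^2$.

\medskip
\noindent\underline{Proof of (b)}: Fix $K\ge1$. On the event $\{\Lambda_n\le K\}$ we have
$\|\Delta_{n,j}\|\le K$, and \eqref{exp} yields
\begin{equation}\label{onebound}
\big|\e^{t^\top\widetilde\varepsilon_{n,j}}-\e^{t^\top\varepsilon_j}(1+t^\top D_{n,j})\big|
\le\big(\|\Delta_{n,j}\|^2+\|R_{n,j}\|\big)\,\xi_j(t),
\end{equation}
where $\xi_j(t)=\exp(t^\top\varepsilon_j+(K+1)\|t\|)$. On this event, the $\LL_\beta$-distance between $W_n^G$ and
\[
W_n^*(t)=\frac1{\sqrt n}\sum_{j=1}^n\Big(\e^{t^\top\varepsilon_j}(1+t^\top D_{n,j})-m(t)\Big)
\]
is thus at most $Kn^{-1/2}\max_{j\le n}\|\xi_j\|_\beta$. Since
$\BE\|\xi_1\|_\beta^2=\int\e^{(2-\beta)\|t\|^2+2(K+1)\|t\|}\dd t<\infty$, we have, for each $\tau>0$,
\[
\PP\Big(\max_{j\le n}\|\xi_j\|_\beta>\tau\sqrt n\Big)\le n\,\PP\big(\|\xi_1\|_\beta^2>\tau^2n\big)\to0.
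\]
As $K$ is arbitrary, (a) gives $\|W_n^G-W_n^*\|_\beta=o_\PP(1)$. Next,
\[
W_n^*(t)=\frac1{\sqrt n}\sum_{j=1}^n\big(\e^{t^\top\varepsilon_j}-m(t)\big)
-\sum_{k=1}^v\sqrt n(\widehat\theta_{nk}-\theta_{0k})F_{nk}(t),
\]
where $F_{nk}(t)=n^{-1}\sum_{j=1}^n\e^{t^\top\varepsilon_j}t^\top A_{jk}(\theta_0)\varepsilon_j$. The terms of this
average have mean $m(t)t^\top\mu_kt$ and second moment at most
\[
\BE\|A_{1k}(\theta_0)\|^2\,\|t\|^2(d+4\|t\|^2)\,\e^{2\|t\|^2}.
\]
This function is integrable against $w_\beta$ and bounds the variance of $F_{nk}(t)$, which tends to zero for
each $t$ by the mean ergodic theorem. By dominated convergence, $F_{nk}$ tends to $t\mapsto m(t)t^\top\mu_kt$ in
mean square in $\LL_\beta$. Together with (A.1), this proves (b).

\medskip
\noindent\underline{Proof of (c)}: The sequence $n^{-1/2}\sum_j(\e^{t^\top\varepsilon_j}-m(t))$ is tight in
$\LL_\beta$ by the CLT. So is $m(t)a(t)^\top n^{-1/2}\sum_jL_j$, a continuous linear image of a tight
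sequence in $\RR^v$. Hence their difference $n^{-1/2}\sum_jU_j$ is tight. For $f\in\LL_\beta$, the variables
$\langle U_j,f\rangle_\beta$ are stationary, ergodic and square integrable martingale differences. By the
central limit theorem for such sequences (Billingsley, 1961),
\[
\frac1{\sqrt n}\sum_{j=1}^n\langle U_j,f\rangle_\beta\vertk
\mathrm{N}\big(0,\BE\langle U_1,f\rangle_\beta^2\big).
\]
Every subsequential limit law is therefore the centred Gaussian law with kernel $\BE[U_1(s)U_1(t)]$, and
Prohorov's theorem gives (c). \bewend

\section{Conclusions}\label{sec_concl}

For i.i.d.\ data, the limit theorem of Henze and Jim\'enez-Gamero (2019) follows from the identity \eqref{key},
one application of the CLT and the inequality \eqref{exp}, applied to the fitted normal moment generating
function. The standardization enters only through a continuous map. The proof needs no bound on the largest
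observation, no $V$-statistics, no law of large numbers for random functions and no expansion of a matrix square
root, and it is the same in every dimension. For GARCH data we do expand the residuals, but all remainders are
controlled by the single bound \eqref{onebound}. Both proofs cover the full range $\beta>2$.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt \parsep=0pt}
\item Betsch, S. and Ebner, B. (2020). Testing normality via a distributional fixed point property in the Stein
characterization. {\it TEST} 29, 105--138.
\item Billingsley, P. (1961). The Lindeberg--L\'evy theorem for martingales. {\it Proc. Amer. Math. Soc.} 12,
788--792.
\item Billingsley, P. (1968). {\it Convergence of Probability Measures}. Wiley, New York.
\item Bosq, D. (2000). {\it Linear Processes in Function Spaces}. Springer, New York.
\item Cs\"org\H{o}, S. (1986). Testing for normality in arbitrary dimension. {\it Ann. Statist.} 14, 708--723.
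\item de Wet, T. and Randles, R.H. (1987). On the effect of substituting parameter estimators in limiting
$\chi^2$ $U$ and $V$ statistics. {\it Ann. Statist.} 15, 398--412.
\item D\"orr, P., Ebner, B. and Henze, N. (2021). Testing multivariate normality by zeros of the harmonic
oscillator in characteristic function spaces. {\it Scand. J. Statist.} 48, 456--501.
\item Ebner, B. and Henze, N. (2020). Tests for multivariate normality -- a critical review with emphasis on
weighted $L^2$-statistics. {\it TEST} 29, 845--892. arXiv:2004.07332.
\item Epps, T.W. and Pulley, L.B. (1983). A test for normality based on the empirical characteristic function.
{\it Biometrika} 70, 723--726.
\item Epps, T.W., Singleton, K.J. and Pulley, L.B. (1982). A test of separate families of distributions based on
the empirical moment generating function. {\it Biometrika} 69, 391--399.
\item Henze, N. and Jim\'enez-Gamero, M.D. (2019). A new class of tests for multinormality with i.i.d.\ and GARCH
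data based on the empirical moment generating function. {\it TEST} 28, 499--521. arXiv:1711.07199.
\item Henze, N., Jim\'enez-Gamero, M.D. and Meintanis, S.G. (2019). Characterizations of multinormality and
corresponding tests of fit, including for GARCH models. {\it Econometric Theory} 35, 510--546. arXiv:1706.03029.
\item Henze, N. and Koch, S. (2020). On a test of normality based on the empirical moment generating function.
{\it Statist. Papers} 61, 17--29. arXiv:1612.08586.
\item Henze, N. and Visagie, J. (2020). Testing for normality in any dimension based on a partial differential
equation involving the moment generating function. {\it Ann. Inst. Statist. Math.} 72, 1109--1136.
arXiv:1901.03986.
\item Murota, K. and Takeuchi, K. (1981). The studentized empirical characteristic function and its application
to test for the shape of distribution. {\it Biometrika} 68, 55--65.
\item Zghoul, A.A. (2010). A goodness of fit test for normality based on the empirical moment generating
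function. {\it Comm. Statist. Simulation Comput.} 39, 1292--1304.
\end{list}}

\end{document}
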